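# Quasi-Equilibrium Problems with Lower Semicontinuous Non-Self Constraint Maps. A Characterization of Solvability on Compact Convex Sets in Weak Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel and Cotrina defined the $P$-solutions of a quasi-equilibrium problem by replacing the projection onto the feasible set $X$ with a set-valued map $P$. We study their existence when $X$ is a compact convex subset of a locally convex space and $P$ is upper semicontinuous on the whole space, with non-empty compact convex values. The constraint map is lower semicontinuous, with non-empty closed convex values and relatively compact range. The set of feasible pairs is assumed to be closed, but the graph of the constraint map is not, and the bifunction satisfies the usual closedness and convexity conditions. We prove that all such problems are solvable, for every $P$ and every ambient space carrying its weak topology, if and only if $X$ cannot be mapped continuously onto $[0,1]^{\omega_1}$. For arbitrary locally convex topologies the same statement is independent of ZFC. We also characterize solvability for a single map $P$ in two cases: when the space is a product of separable metrizable spaces, and when $P(x)=\{x\}$ on $X$. Applications to quasi-variational inequalities and generalized Nash games are given.

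*Keywords:* Quasi-equilibrium problems, non-self maps, $P$-solutions, lower semicontinuity, Tychonoff cube, Martin's axiom.

*2020 Mathematics Subject Classification:* 47J20, 49J53, 54C60, 03E50, 91A10.

## 1. Introduction

Let $X$ be a subset of a locally convex space $E$, and consider $f:E\times E\to\mathbb R$ and $K:X\rightrightarrows E$. The *quasi-equilibrium problem* (QEP) asks for a point $x\in K(x)$ such that $f(x,y)\ge0$ for all $y\in K(x)$. If $K$ does not map $X$ into itself, there may be no point with $x\in K(x)$ at all. This led to the projected solutions of [2, 6], studied in normed spaces in [3, 5]. To treat spaces without a metric projection, Aussel and Cotrina [1] fix a map $P:E\rightrightarrows X$ and call $\hat x\in X$ a *$P$-solution* if, for some $\hat z\in E$,

$$\hat x\in P(\hat z),\qquad \hat z\in K(\hat x),\qquad f(\hat z,y)\ge0\ \text{ for all }y\in K(\hat x).\tag{1}$$

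The pairs satisfying the first two relations form the set $\mathrm{Fix}(S)$ of fixed points of $S(x,z):=P(z)\times K(x)$.

The existence theorem [1, Theorem 3.4] requires $K$ to be both lower semicontinuous and closed. It has been known since Cubiotti [7] that, in finite dimensions, closedness of the graph can be replaced by closedness of the fixed point set. This was extended to separable Banach spaces in [4] and to projected solutions in $\mathbb R^n$ in [6]. These results, like Wu's fixed point theorem [23] in locally convex spaces, use continuous selections with values in a metrizable set. By a theorem of Mägerl [13], the selection property behind them holds for a compact convex set only if that set is metrizable. The method therefore does not reach the spaces for which $P$-solutions were introduced. The necessary and sufficient conditions of [1] do apply in such spaces, but they concern one problem at a time, and do not say which sets $X$ and maps $P$ guarantee existence.

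We address this question. Let $X$ be non-empty, compact and convex, and let $P:E\rightrightarrows X$ be a *Kakutani map*, that is, an upper semicontinuous map with non-empty compact convex values. We call a pair $(f,K)$ *admissible* if there is a compact set $C\subset E$ such that

- **(A1)** $K$ is lower semicontinuous, with non-empty closed convex values contained in $C$;
- **(A2)** $\mathrm{Fix}(S)$ is closed;
- **(A3)** the set $\{(z,y)\in C\times C: f(z,y)\ge0\}$ is closed;
- **(A4)** $z\notin\mathrm{co}\{y\in K(x):f(z,y)<0\}$ for all $(x,z)\in\mathrm{Fix}(S)$.

Condition (A2) holds if $K$ is closed. Conditions (A3) and (A4) hold if $f$ is pseudocontinuous, quasiconvex in its second argument and zero on the diagonal. We say that $P$ has the *existence property* if every admissible pair has a $P$-solution. We call a compact space *cube-free* if it admits no continuous map onto $[0,1]^{\omega_1}$. Our results are the following.

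1. The set $X$ is cube-free if and only if every Kakutani map into $X$, from any ambient space carrying its weak topology, has the existence property (Theorem 4.3).
2. For arbitrary locally convex topologies, this equivalence is true under Martin's axiom $\mathrm{MA}(\omega_1)$ and false under the continuum hypothesis (Theorem 4.7). No additional axiom is needed for existence when $X$ is, for instance, metrizable or weakly compact in a Banach space (Corollary 3.5).
3. If $E$ is a product of separable metrizable locally convex spaces, then $P$ has the existence property if and only if it contains a Kakutani map depending on countably many coordinates (Theorem 4.1).
4. If $P(x)=\{x\}$ on $X$, then $P$ has the existence property if and only if $X$ is metrizable (Theorem 4.6).

In all these statements the compact set $C$ is arbitrary. The positive results do not come from a fixed point property of $X$: they cover sets on which a lower semicontinuous self-map has no fixed point (Remark 4.9). They come from the fact that $P$ is defined on a whole vector space. Under the stated assumptions, this forces a part of $P$ to depend on countably many linear functionals only (Theorem 3.4).

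Some of our tools are borrowed from general topology. The $\Delta$-system arguments are modelled on those used for dyadic spaces, see [10]. The use of Ramsey's theorem in Theorem 3.4 adapts Tkachenko's proof that $\sigma$-compact groups have the Souslin property [21]. The first step in the proof of Theorem 4.6 is a variant of results of Uspenskii [22] and Shakhmatov [18] on retracts of topological groups.

Section 2 collects the preliminaries. Section 3 introduces countably determined maps and proves the existence results. The characterizations are in Section 4, and Section 5 deals with quasi-variational inequalities and games.

## 2. Notations and preliminaries

All topological spaces are Hausdorff and all vector spaces are real. Throughout, $E$ is a locally convex space with dual $E^*$, $X\subset E$ is non-empty, compact and convex, and $P:E\rightrightarrows X$ is a Kakutani map. For $M\subset E^*$, the common kernel of the elements of $M$ is denoted by $M^\perp$. We say that $E$ *carries its weak topology* if its topology is $\sigma(E,E^*)$. Examples are Banach spaces with the weak topology, their duals with the weak\* topology, and the products $\mathbb R^\Gamma$.

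We write LSC and USC for lower and upper semicontinuous. Lower semicontinuity of a set-valued map is preserved by taking closures, convex hulls or continuous images of the values, and by intersecting them with a fixed open set. It is also preserved if the map is replaced, on a closed subset of its domain, by a smaller LSC map (see [14]).

**Theorem 2.1.** ([14, 15]) *An LSC map from a compact space to $\mathbb R^{\mathbb N}$ with non-empty compact convex values has a continuous selection.*

An *usco* is a USC map with non-empty compact values. A map with non-empty values in a compact space is an usco exactly when its graph is closed. By Zorn's lemma, every usco contains a minimal one. A minimal usco $R$ has the following property:

$$U,\,O\text{ open},\ R(U)\cap O\ne\emptyset\ \Longrightarrow\ R(U')\subset O\text{ for some non-empty open }U'\subset U.\tag{2}$$

Indeed, if no $z\in U$ satisfied $R(z)\subset O$, removing $O$ from the values on $U$ would give a smaller usco. Property (2) passes to $g\circ R$ for every continuous map $g$.

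**Lemma 2.2.** *Let $G$ be an abelian topological group, $Y$ a compact space and $R:G\rightrightarrows Y$ an usco satisfying (2). Let $\mathcal F=-\mathcal F$ be a set of continuous real functions separating the points of $Y$. If $w\in G$ and $R(\cdot+w)\neq R$, then there are a non-empty open set $U\subset G$, a function $g\in\mathcal F$ and rationals $r<s$ such that $g<r$ on $R(U)$ and $g>s$ on $R(U+w)$.*

**Proof.** Put $R'=R(\cdot+w)$. The conclusion is symmetric in $R$ and $R'$, so we may assume that there are $z$ and $x'\in R'(z)\setminus R(z)$. Take open sets $O\supset R(z)$ and $O'\ni x'$ with disjoint closures. By upper semicontinuity and (2), some non-empty open set $U$ satisfies $R(U)\subset O$ and $R'(U)\subset O'$.

Fix $x\in R(U)$. By compactness, there are finitely many $g_l\in\mathcal F$ and rationals $r_l<s_l$ such that $g_l(x)<r_l$ and the sets $\{g_l>s_l\}$ cover $\mathrm{cl}(O')$. Using (2), shrink $U$ so that $g_l<r_l$ on $R(U)$ for all $l$. Then shrink it again so that $g_l>s_l$ on $R'(U)$ for one $l$. $\square$

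A family $(g_\alpha)_{\alpha\in B}$ of continuous functions on a compact space $Y$ is *independent* if there are $r<s$ with the following property: for all disjoint finite $B_0,B_1\subset B$, some $x\in Y$ satisfies $g_\alpha(x)<r$ for $\alpha\in B_0$ and $g_\alpha(x)>s$ for $\alpha\in B_1$. The next lemma is classical; its first part is due to Rosenthal [17].

**Lemma 2.3.** *An independent family satisfies $\|\sum t_\alpha g_\alpha\|_\infty\ge\frac{s-r}2\sum|t_\alpha|$ for all finite linear combinations. If it is uncountable, then $Y$ is not cube-free.*

**Proof.** For the inequality, subtract the values of the combination at two points realizing the sign pattern of $(t_\alpha)$ and the opposite pattern. Now let $|B|=\omega_1$. By compactness, the closed set $\{x:g_\alpha(x)\notin\,]r,s[\text{ for all }\alpha\}$ maps continuously onto $\{0,1\}^B$, hence onto $[0,1]^{\omega_1}$. Tietze's theorem extends this map to $Y$. $\square$

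Compact spaces of countable tightness are cube-free, since their continuous images have countable tightness and $[0,1]^{\omega_1}$ does not. This covers metrizable compact spaces and weakly compact subsets of Banach spaces. It also covers *Corson compact* spaces, that is, compact sets of countably supported points of some $\mathbb R^\Gamma$. By a theorem of Talagrand [20], the weak\* dual ball of a Banach space is cube-free if and only if the space contains no isomorphic copy of $\ell_1(\omega_1)$.

**Theorem 2.4.** ([11]) *Let $Y$ be the limit of a well-ordered inverse system $(Y_\alpha)$ of compact spaces which is continuous at limit ordinals and in which $Y_0$ is a point. Assume that each bonding map $Y_{\alpha+1}\to Y_\alpha$ is an open surjection, and is the restriction of the first projection for some embedding $Y_{\alpha+1}\subset Y_\alpha\times\mathbb R^{\mathbb N}$. Then $Y$ is a continuous image of some Cantor cube $\{0,1\}^\kappa$.*

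For the following facts we refer to [12]. Every uncountable family of finite sets has an uncountable subfamily which is a *$\Delta$-system*: any two of its members have the same intersection, called the root. The axiom $\mathrm{MA}(\omega_1)$ says that, in a partially ordered set without uncountable families of pairwise incompatible elements, any $\omega_1$ dense sets are met by a single filter. Each of $\mathrm{MA}(\omega_1)$ and the continuum hypothesis (CH) is consistent with ZFC, provided that ZFC is consistent.

## 3. Countably determined maps

**Definition 3.1.** The map $P$ is *countably determined* on a linear subspace $F\subset E$ if there is a countable set $M\subset E^*$ such that

$$\bigcap_{w\in F\cap M^\perp}P(z+w)\ne\emptyset\quad\text{for all }z\in F.$$

The condition is preserved when $M$ is enlarged or $F$ is reduced.

**Theorem 3.2.** *Let $(f,K)$ be admissible. If $P$ is countably determined on $\mathrm{span}(C)$, then the QEP has a $P$-solution.*

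This is the case of a single factor in the next proposition, which will also be applied to games.

**Proposition 3.3.** *Let $E=\prod_{\nu\in J}E_\nu$, with $J$ finite. For each $\nu$, let $K_\nu:X\rightrightarrows E_\nu$ be LSC with non-empty closed convex values contained in a compact set $C_\nu$, and let $f_\nu:E\times E_\nu\to\mathbb R$. Put $K=\prod K_\nu$ and $C=\prod C_\nu$. Assume that*

(a) *$\mathrm{Fix}(S)$ is closed and $P$ is countably determined on $\mathrm{span}(C)$;*

(b) *each set $\{(z,y)\in C\times C_\nu:f_\nu(z,y)\ge0\}$ is closed;*

(c) *$z^\nu\notin\mathrm{co}\{y\in K_\nu(x):f_\nu(z,y)<0\}$ for all $(x,z)\in\mathrm{Fix}(S)$ and all $\nu$.*

*Then there is $(x,z)\in\mathrm{Fix}(S)$ such that $f_\nu(z,y)\ge0$ for all $\nu$ and all $y\in K_\nu(x)$.*

**Proof.** Suppose not. For each $(x_0,z_0)\in\mathrm{Fix}(S)$, take $\nu$ and $y_0\in K_\nu(x_0)$ with $f_\nu(z_0,y_0)<0$. There are an open convex neighbourhood $V$ of $y_0$, a neighbourhood $W$ of $z_0$ in $C$ and a closed neighbourhood $N$ of $x_0$ in $X$ such that

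$$f_\nu<0\ \text{ on }W\times(\mathrm{cl}(V)\cap C_\nu),\qquad K_\nu(x)\cap V\ne\emptyset\ \text{ for }x\in N.$$

On the compact set $C$ the topology is the weak one. Hence there is a continuous function $\psi\ge0$ on $X\times C$ which vanishes outside $N\times W$, satisfies $\psi(x_0,z_0)>1$, and depends on $z$ only through finitely many elements of $E^*$. Since $\mathrm{Fix}(S)$ is compact, we can select finitely many such data $(\nu_i,V_i,W_i,N_i,\psi_i)_{i\in I}$ for which the sets $\{\psi_i>1\}$ cover it. The set $I$ may be empty. Put $I_\nu=\{i:\nu_i=\nu\}$.

Let $F=\mathrm{span}(C)$, and let $M$ be as in Definition 3.1. Choose continuous linear maps $q_\nu:E_\nu\to\mathbb R^{\mathbb N}$ such that all the elements of $M$, and all the functionals used in the $\psi_i$, vanish on the kernel of $q=\prod q_\nu$. For $z\in C$ define

$$\tilde P(q(z))=\bigcap_{w\in F\cap\ker q}P(z+w),\qquad \tilde\psi_i(x,q(z))=\psi_i(x,z).$$

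These definitions are unambiguous, and the $\tilde\psi_i$ are continuous on $X\times q(C)$. The values of $\tilde P$ are non-empty and convex. Its graph is a continuous image of a closed subset of $C\times X$, so $\tilde P$ is an usco on $q(C)$.

Let $L_i(x)=\mathrm{cl}(K_{\nu_i}(x)\cap V_i)$ for $x\in N_i$, and $L_i(x)=K_{\nu_i}(x)$ otherwise. These maps are LSC with non-empty compact convex values. By Theorem 2.1, there are continuous selections $s_i$ of $q_{\nu_i}\circ L_i$ and $r_\nu$ of $q_\nu\circ K_\nu$. Put

$$\Lambda=\Big\{\lambda\in\mathbb R_+^I:\sum_{i\in I_\nu}\lambda_i\le1\text{ for all }\nu\Big\},$$

and define continuous maps $u:X\times\Lambda\to q(C)$ and $\mu:X\times\Lambda\to\Lambda$ by

$$u^\nu(x,\lambda)=r_\nu(x)+\sum_{i\in I_\nu}\lambda_i\big(s_i(x)-r_\nu(x)\big),\qquad
\mu_i(x,\lambda)=\frac{\tilde\psi_i(x,u(x,\lambda))}{\max\big\{1,\sum_{l\in I_{\nu_i}}\tilde\psi_l(x,u(x,\lambda))\big\}}.$$

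By the Fan–Glicksberg theorem [9], there is $(x,\lambda)$ with $x\in\tilde P(u(x,\lambda))$ and $\lambda=\mu(x,\lambda)$. Choose $y_i\in L_i(x)$ and $b_\nu\in K_\nu(x)$ with $q_{\nu_i}(y_i)=s_i(x)$ and $q_\nu(b_\nu)=r_\nu(x)$, and set

$$z^\nu=b_\nu+\sum_{i\in I_\nu}\lambda_i(y_i-b_\nu).$$

Then $z\in K(x)$ and $q(z)=u(x,\lambda)$, so $x\in P(z)$. Thus $(x,z)\in\mathrm{Fix}(S)$, and $\psi_l(x,z)>1$ for some $l$. For $\nu=\nu_l$ we get $\sum_{i\in I_\nu}\lambda_i=1$, so $z^\nu=\sum_{i\in I_\nu}\lambda_iy_i$. If $i\in I_\nu$ and $\lambda_i>0$, then $(x,z)\in N_i\times W_i$, whence $f_\nu(z,y_i)<0$. This contradicts (c). $\square$

We now show that the hypothesis of Theorem 3.2 is often automatic.

**Theorem 3.4.** *Let $F$ be a locally convex space, $Y$ a compact space and $R:F\rightrightarrows Y$ an usco satisfying (2). Assume one of the following:*

(i) *$F$ carries its weak topology and $Y$ is cube-free;*

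(ii) *$F$ is $\sigma$-compact and $Y$ is homeomorphic to a weak\* compact subset of the dual of a Banach space containing no isomorphic copy of $\ell_1$;*

(iii) *$F$ is $\sigma$-compact, $Y$ is cube-free and $\mathrm{MA}(\omega_1)$ holds.*

*Then there is a countable set $M\subset F^*$ such that $R(z+w)=R(z)$ for all $z\in F$ and $w\in M^\perp$.*

**Proof.** Suppose that no such $M$ exists.

*Step 1: a triangular system.* In case (i), fix an algebraic basis $\Gamma$ of $F^*$ and use only the seminorms $c\max_{\gamma\in G}|\gamma(\cdot)|$, with $c>0$ and $G\subset\Gamma$ finite. In the other cases use all continuous seminorms. In every case, the kernel of such a seminorm $p$ is the common kernel of countably many elements of $F^*$. In cases (ii) and (iii) this holds because the normed space $F/\ker p$ is separable. Let $\mathcal F$ be the unit ball of the Banach space in case (ii), and the set of all continuous functions on $Y$ otherwise.

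By recursion on $\alpha<\omega_1$, choose

$$w_\alpha\in N_\alpha:=\bigcap_{\beta<\alpha}\ker p_\beta\quad\text{with}\quad R(\cdot+w_\alpha)\ne R.$$

Then choose, by Lemma 2.2, a point $a_\alpha$, a seminorm $p_\alpha$, a function $g_\alpha\in\mathcal F$ and rationals $r_\alpha<s_\alpha$ such that

$$\begin{aligned}p_\alpha(z-a_\alpha)<1&\ \Longrightarrow\ g_\alpha<r_\alpha\text{ on }R(z),\\ p_\alpha(z-a_\alpha-w_\alpha)<1&\ \Longrightarrow\ g_\alpha>s_\alpha\text{ on }R(z).\end{aligned}\tag{3}$$

Passing to an uncountable subfamily and relabelling it in increasing order, we may assume that $r_\alpha$ and $s_\alpha$ are constant. The relations $w_\alpha\in N_\alpha$ remain true.

Call $B\subset\omega_1$ *free* if, for all disjoint finite $B_0,B_1\subset B$, some $z\in F$ satisfies the first premise of (3) for $\alpha\in B_0$ and the second for $\alpha\in B_1$. In that case $(g_\alpha)_{\alpha\in B}$ is independent. By Lemma 2.3, it suffices to find an uncountable free set in cases (i) and (iii), and an infinite one in case (ii).

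*Step 2: case (i).* Write $p_\alpha=c_\alpha\max_{\gamma\in G_\alpha}|\gamma(\cdot)|$. Choose an uncountable set $B$ for which $(G_\alpha)_{\alpha\in B}$ is a $\Delta$-system with root $\rho$. After removing the least element of $B$, we have $\gamma(w_\alpha)=0$ for $\gamma\in\rho$ and $\alpha\in B$. Shrinking $B$ again, we find $t\in\mathbb Q^\rho$ such that $c_\alpha|t_\gamma-\gamma(a_\alpha)|<1$ for all these $\gamma$ and $\alpha$.

Let $B_0,B_1\subset B$ be finite and disjoint. By linear independence, there is $z\in F$ such that $\gamma(z)=t_\gamma$ on $\rho$, $\gamma(z)=\gamma(a_\alpha)$ on $G_\alpha\setminus\rho$ for $\alpha\in B_0$, and $\gamma(z)=\gamma(a_\alpha+w_\alpha)$ on $G_\alpha\setminus\rho$ for $\alpha\in B_1$. Hence $B$ is free.

*Step 3: amalgamation.* From now on $F$ is $\sigma$-compact. Call a finite set $A\subset\omega_1$ *good* if there are $a\in F$ and $v_\alpha\in N_\alpha$, $\alpha\in A$, such that

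$$p_\alpha(a-a_\alpha)+p_\alpha(v_\alpha-w_\alpha)+\sum_{\beta\in A\setminus\{\alpha\}}p_\alpha(v_\beta)<1\quad\text{for all }\alpha\in A.\tag{4}$$

Singletons are good, and so are subsets of good sets. A good set is free, as is seen by taking $z=a+\sum_{\beta\in B_1}v_\beta$. We claim that among uncountably many good sets there are two whose union is good.

We may assume that the sets form a $\Delta$-system with root $\rho$, and that each has exactly $k\ge1$ elements outside $\rho$. Record the witnesses of each set as a tuple

$$c=\big(a,(v_\alpha)_{\alpha\in\rho},v_{(1)},\dots,v_{(k)}\big),$$

where $v_{(i)}$ belongs to the $i$-th element outside $\rho$. We may further assume that all these tuples lie in one compact set $D$, and that all the left-hand sides in (4) are less than $1-\delta$ for one $\delta>0$.

For a set $A$ of the family, let $\|c\|_A$ be the sum of the values of $\max_{\alpha\in A}p_\alpha$ on the entries of $c$. Partition $D$ into finitely many numbered cells of $\|\cdot\|_A$-diameter less than $\delta$. We can now select a sequence $A_n=\rho\cup B_n$ in the family, with witnesses $c^n$, such that the number of cells does not depend on $n$ and $\rho<B_1<B_2<\cdots$ elementwise.

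Colour a pair $m<n$ by two numbers: that of the $A_m$-cell containing $c^n$, and that of the $A_n$-cell containing $c^m$. Ramsey's theorem gives a monochromatic triple $l<m<n$. For this triple,

$$\|c^n-c^m\|_{A_l}<\delta\quad\text{and}\quad\|c^l-c^m\|_{A_n}<\delta.\tag{5}$$

We define witnesses for $A_l\cup A_n$. Put $a=a^l-a^m+a^n$, and $v_\alpha=v^l_\alpha-v^m_\alpha+v^n_\alpha$ for $\alpha\in\rho$. Assign $v^l_{(i)}-v^m_{(i)}$ to the $i$-th element of $B_l$, and $v^n_{(i)}$ to the $i$-th element of $B_n$. Since the subspaces $N_\alpha$ decrease, each vector lies in the required subspace.

If $\alpha\in A_l$, then $p_\alpha$ vanishes on all $v^m_{(i)}$ and $v^n_{(i)}$. So the new left-hand side of (4) exceeds the one for $A_l$ by at most $\|c^n-c^m\|_{A_l}$. If $\alpha\in B_n$, it exceeds the one for $A_n$ by at most $\|c^l-c^m\|_{A_n}$. By (5), $A_l\cup A_n$ is good, and the claim is proved.

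*Step 4: cases (ii) and (iii).* Order the good sets by reverse inclusion. Two of them are compatible exactly when their union is good, so pairwise incompatible families are countable. Call a good set *bounded* if the union of its good supersets is countable.

There is a good set $A^*$ with no bounded good superset. Otherwise, take a maximal pairwise incompatible family of bounded good sets. Every singleton would be compatible with a member of this countable family, and $\omega_1$ would be countable.

Thus every good superset of $A^*$ extends to good sets containing arbitrarily large countable ordinals. The union of a strictly increasing sequence of good sets is an infinite free set, which settles (ii). In case (iii), apply $\mathrm{MA}(\omega_1)$ to the good supersets of $A^*$ and to the dense sets $\{A:A\not\subset\beta\}$, $\beta<\omega_1$. The union of the resulting filter is an uncountable free set. $\square$

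**Corollary 3.5.** *Assume one of the following:*

- **(H1)** *$E$ carries its weak topology and $X$ is cube-free;*
- **(H2)** *$X$ is homeomorphic to a weak\* compact subset of the dual of a Banach space containing no isomorphic copy of $\ell_1$;*
- **(H3)** *$X$ is cube-free and $\mathrm{MA}(\omega_1)$ holds.*

*Then $P$ is countably determined on the span of every compact subset of $E$. In particular, $P$ has the existence property.*

**Proof.** Let $F$ be such a span. It is $\sigma$-compact, and it carries its weak topology if $E$ does. Apply Theorem 3.4 to a minimal usco $R$ contained in $P|_F$, and extend the functionals obtained to $E$. Then $R(z)\subset P(z+w)$ for $z\in F$ and $w\in F\cap M^\perp$. The last assertion follows from Theorem 3.2. $\square$

Condition (H2) holds if $X$ is metrizable. By [8], it also holds if $X$ is homeomorphic to a weakly compact subset of a Banach space.

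## 4. Necessary and sufficient conditions for the existence of solutions

We first characterize the map $P$, and then the set $X$. The last subsection examines the role of the weak topology.

### 4.1. Conditions on the map $P$

**Theorem 4.1.** *Let $E=\prod_{\gamma\in\Gamma}E_\gamma$, where each $E_\gamma$ is a separable metrizable locally convex space. The following are equivalent:*

(a) *$P$ has the existence property;*

(b) *$\mathrm{Fix}(S)\ne\emptyset$ for every $K$ satisfying* (A1);

(c) *$P$ contains a Kakutani map which depends only on the coordinates in some countable set $\Gamma_0\subset\Gamma$.*

The proof relies on the following obstruction, which is valid in every locally convex space.

**Proposition 4.2.** *Let $A$ be uncountable, $D=\{0,\dots,k\}^A$, and let $j:D\to E$ be continuous with $C=\overline{\mathrm{co}}\,j(D)$ compact. Put $C_{\alpha,i}=\overline{\mathrm{co}}\,j(\{\sigma:\sigma_\alpha=i\})$, and assume that*

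$$\bigcap_{i=0}^kP(C_{\alpha,i})=\emptyset\quad\text{for every }\alpha\in A.$$

*Then there is $K:X\rightrightarrows C$ satisfying* (A1) *with $\mathrm{Fix}(S)=\emptyset$. In particular, $P$ does not have the existence property.*

**Proof.** The sets $P(C_{\alpha,i})$ are compact. So, for each $\alpha$, there is a continuous partition of unity $(\lambda_{\alpha,i})_{i=0}^k$ on $X$ with $\lambda_{\alpha,i}=0$ on $P(C_{\alpha,i})$. Let $v_\alpha(x)$ be the least $i$ with $\lambda_{\alpha,i}(x)>0$, and put

$$c_{\alpha,i}(x)=\begin{cases}\lambda_{\alpha,i}(x),&\text{if }\lambda_{\alpha,l}(x)=0\text{ for all }l<i,\\0,&\text{otherwise.}\end{cases}$$

This function is upper semicontinuous, and it is positive exactly when $i=v_\alpha(x)$. Define

$$b(x,\sigma)=\sum_{\alpha\in A}\ \sum_{i\ne\sigma_\alpha}c_{\alpha,i}(x),\qquad L(x)=\{\sigma\in D:b(x,\sigma)<1\},\qquad K(x)=\overline{\mathrm{co}}\,j(L(x)).$$

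The set $L(x)$ contains $v(x)=(v_\alpha(x))_\alpha$. To see that $L$ is LSC, let $\sigma\in L(x)$ and let $G\subset A$ be finite. For $x'\in X$, let $\sigma'$ agree with $\sigma$ on $G$ and with $v(x')$ elsewhere. Then

$$b(x',\sigma')=\sum_{\alpha\in G}\ \sum_{i\ne\sigma_\alpha}c_{\alpha,i}(x').$$

The right-hand side is upper semicontinuous in $x'$ and is less than $1$ at $x$. Hence $\sigma'\in L(x')$ for $x'$ near $x$. Thus $L$ is LSC, and $K$ satisfies (A1).

Let $z\in K(x)$. Then $z=\int j\,d\mu$ for a Radon probability $\mu$ on $\mathrm{cl}(L(x))$. Each finite partial sum of $b(x,\cdot)$ is continuous, and hence at most $1$ on that set. Integrating, we obtain

$$\sum_{\alpha\in A}c_{\alpha,v_\alpha(x)}(x)\ \mu\{\sigma:\sigma_\alpha\ne v_\alpha(x)\}\le1.$$

All the coefficients are positive and $A$ is uncountable. So, for some $\alpha$, the measure $\mu$ is concentrated on $\{\sigma:\sigma_\alpha=i\}$, where $i=v_\alpha(x)$. Then $z\in C_{\alpha,i}$, and $\lambda_{\alpha,i}(x)>0$ gives $x\notin P(z)$. Therefore $\mathrm{Fix}(S)=\emptyset$, and $(0,K)$ is an admissible pair without $P$-solutions. $\square$

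**Proof of Theorem 4.1.** Countably many continuous linear functionals separate the points of each $E_\gamma$. So (c) implies that $P$ is countably determined on $E$, and (a) follows from Theorem 3.2. If (b) fails for some $K$, then $(0,K)$ is admissible and (a) fails.

Assume that (c) fails, and let $\Gamma_0\subset\Gamma$ be countable. The map $z\mapsto\bigcap\{P(z'):z'=z\text{ on }\Gamma_0\}$ has closed graph and convex values, so one of its values is empty. By compactness, there are finitely many points $z_i$, equal on $\Gamma_0$, with $\bigcap_iP(z_i)=\emptyset$. The compact sets $P(z_i)$ have open neighbourhoods with empty intersection. Hence the $z_i$ have open neighbourhoods $U_i$ with $\bigcap_iP(U_i)=\emptyset$. We take the $U_i$ to be the translates by $z_i$ of one open box around the origin, which restricts only a finite set $G$ of coordinates.

Repeat this for $\alpha<\omega_1$, with $\Gamma_0=\bigcup_{\beta<\alpha}G_\beta$, to obtain $z_{\alpha,i}$, $U_{\alpha,i}$ and $G_\alpha$. Choose an uncountable set $A$ on which $i$ ranges over the same set $\{0,\dots,k\}$ and the $G_\alpha$ form a $\Delta$-system with root $\rho$. After removing the least element of $A$, the restriction of $z_{\alpha,i}$ to $\rho$ does not depend on $i$. By separability, we may also assume that one point $t\in\prod_{\gamma\in\rho}E_\gamma$ lies in the projections of all the $U_{\alpha,i}$, $\alpha\in A$.

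Let $j(\sigma)$ be equal to $t$ on $\rho$, to $z_{\alpha,\sigma_\alpha}$ on $G_\alpha\setminus\rho$ for $\alpha\in A$, and to $0$ elsewhere. Then $j$ is continuous, its range lies in a product of polytopes, and $C_{\alpha,i}\subset U_{\alpha,i}$. By Proposition 4.2, (b) fails. $\square$

### 4.2. Conditions on the set $X$

The following is our main result.

**Theorem 4.3.** *For a non-empty compact convex subset $X$ of a locally convex space, the following are equivalent:*

(a) *whenever $X$ is embedded affinely and homeomorphically in a locally convex space $E$ carrying its weak topology, every Kakutani map $P:E\rightrightarrows X$ has the existence property;*

(b) *$X$ admits no continuous map onto $[0,1]^{\omega_1}$.*

A map onto the cube need not be affine, whereas $P$ must have convex values. The next lemma deals with this difficulty. We regard $\{0,1\}^\kappa$ as a group under addition modulo $2$, with unit vectors $e_\alpha$.

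**Lemma 4.4.** *Let $R:\{0,1\}^\kappa\rightrightarrows X$ be a minimal usco such that $R(\cdot+e_\alpha)\ne R$ for uncountably many $\alpha$. Then there are an uncountable set $A$, a continuous map $\iota:\{0,1\}^A\to\{0,1\}^\kappa$, functionals $\varphi_\alpha\in E^*$ and numbers $r_\alpha<s_\alpha$ such that, on $R(\iota(\sigma))$,*

$$\varphi_\alpha<r_\alpha\ \text{ if }\sigma_\alpha=0,\qquad\varphi_\alpha>s_\alpha\ \text{ if }\sigma_\alpha=1.$$

**Proof.** For each of the given $\alpha$, apply Lemma 2.2 with $\mathcal F=E^*$ and $w=e_\alpha$. Shrink the resulting open set to a cylinder $\{\tau:\tau=\tau^\alpha\text{ on }G_\alpha\}$, where $G_\alpha$ is finite and contains $\alpha$. Choose an uncountable set $A$ such that the $G_\alpha$, $\alpha\in A$, form a $\Delta$-system whose root is disjoint from $A$, and the $\tau^\alpha$ agree on the root. Let $\iota(\sigma)$ be equal to $\tau^\alpha+\sigma_\alpha e_\alpha$ on $G_\alpha$ for $\alpha\in A$, and to $0$ elsewhere. $\square$

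**Proof of Theorem 4.3.** Corollary 3.5 shows that (b) implies (a).

Conversely, let $g:X\to[0,1]^{\omega_1}$ be a continuous surjection. The map $\tau\mapsto g^{-1}(\tau)$ is an usco on $\{0,1\}^{\omega_1}$ with pairwise disjoint values. Apply Lemma 4.4 to a minimal usco $R$ contained in it. Give the space containing $X$ its weak topology and call it $E_0$; this does not change the topology of $X$. Put $E=E_0\times\mathbb R^A$, identify $X$ with $X\times\{0\}$, and define

$$P(e,y)=\big\{x\in X:\ \varphi_\alpha(x)\le r_\alpha\text{ whenever }y_\alpha<\tfrac12,\ \ \varphi_\alpha(x)\ge s_\alpha\text{ whenever }y_\alpha>\tfrac12\big\}.$$

This map has closed graph and convex values, and each value contains some $R(\iota(\sigma))$. So it is a Kakutani map. For $j(\sigma)=(0,\sigma)$ we have $P(C_{\alpha,0})\subset\{\varphi_\alpha\le r_\alpha\}$ and $P(C_{\alpha,1})\subset\{\varphi_\alpha\ge s_\alpha\}$. By Proposition 4.2, (a) fails. $\square$

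Together with Talagrand's theorem [20], this gives a linear criterion.

**Corollary 4.5.** *The dual unit ball of a Banach space, with the weak\* topology, satisfies condition* (a) *of Theorem 4.3 if and only if the Banach space contains no isomorphic copy of $\ell_1(\omega_1)$.*

The maps closest to a projection are those with $P(x)=\{x\}$ on $X$. For them, the $P$-solutions of a problem with $K(X)\subset X$ are its classical solutions. In this case we can characterize the existence property of each single map, in any ambient space.

**Theorem 4.6.** *Let $E$ be any locally convex space, and assume that the Kakutani map $P:E\rightrightarrows X$ satisfies $P(x)=\{x\}$ for all $x\in X$. Then $P$ has the existence property if and only if $X$ is metrizable.*

**Proof.** Sufficiency is contained in Corollary 3.5. Assume that $X$ is not metrizable.

*Step 1: $X$ is a continuous image of a Cantor cube.* Let $F=\mathrm{span}(X)$, and let $R\subset P|_F$ be a minimal usco, so that $R(x)=\{x\}$ on $X$. For each $\varphi\in E^*$, Theorem 3.4(ii) gives a countable set $M(\varphi)\subset E^*$ such that $\varphi\circ R$ is invariant under translations by $F\cap M(\varphi)^\perp$. Call $M\subset E^*$ *saturated* if $M(\varphi)\subset M$ for all $\varphi\in M$. Every functional lies in a countable saturated set, and unions of saturated sets are saturated.

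Let $M$ be saturated, let $\pi_M:X\to\mathbb R^M$ be the evaluation map, and put $N=F\cap M^\perp$. For an open set $V\subset X$, the set $U=\{z\in F:R(z)\subset V\}$ is open in $F$ and contains $V$. We claim that

$$\pi_M^{-1}(\pi_M(V))=X\cap(U+N).$$

The inclusion $\subset$ is clear. Conversely, let $x\in X$ and $z\in U$ satisfy $x-z\in N$. Then $\varphi(R(z))=\varphi(R(x))=\{\varphi(x)\}$ for all $\varphi\in M$. So any point of $R(z)\subset V$ has the same image under $\pi_M$ as $x$, which proves the claim. Since $\pi_M$ is a quotient map onto its range, it follows that it is open onto its range.

Write $E^*$ as the union of a well-ordered increasing chain of saturated sets $M_\alpha$, continuous at limit ordinals, with $M_0=\emptyset$ and each $M_{\alpha+1}\setminus M_\alpha$ countable. The spaces $\pi_{M_\alpha}(X)$ form an inverse system as in Theorem 2.4, with limit $X$. Hence there is a continuous surjection $h:\{0,1\}^\kappa\to X$.

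*Step 2: the obstruction.* We have $h(\cdot+e_\alpha)\ne h$ for uncountably many $\alpha$. Otherwise, by continuity, $h$ would depend on countably many coordinates and $X$ would be metrizable. Apply Lemma 4.4 to $h$, and put $j=h\circ\iota$. The sets $C_{\alpha,0}$ and $C_{\alpha,1}$ are subsets of $X$ strictly separated by $\varphi_\alpha$, and $P(C_{\alpha,i})=C_{\alpha,i}$. Proposition 4.2 completes the proof. $\square$

### 4.3. Arbitrary locally convex topologies

A finer topology on $E$ allows more Kakutani maps. Whether Theorem 4.3 remains true for them cannot be decided in ZFC.

**Theorem 4.7.** *Consider the following statement: for every locally convex space $E$ and every non-empty cube-free compact convex set $X\subset E$, every Kakutani map $P:E\rightrightarrows X$ has the existence property.*

(a) *Under $\mathrm{MA}(\omega_1)$ the statement is true.*

(b) *Under* CH *it is false, even for a Corson compact set $X$ and a continuous single-valued map $P$.*

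We need a construction that uses no additional axiom. Let $Q=[0,1]^{\mathbb N}$, with a compatible metric $d$, and let $\Omega=Q\times[0,1]^Q$. For a non-empty finite set $H\subset Q$ and $y\in\mathbb R^Q$, put $m_H(y)=|H|^{-1}\sum_{t\in H}|y_t|$.

**Lemma 4.8.** *There is a compact convex set $Y\subset[0,1]^Q$ such that:*

(i) *for every $\varepsilon>0$, every uncountable set $B\subset Q$ contains a non-empty finite set $H$ with $m_H\le\varepsilon$ on $Y$;*

(ii) *some LSC map $L:\Omega\rightrightarrows Q\times Y$ with non-empty closed convex values has no fixed point.*

**Proof.** Say that a finite set $A\subset Q$ is *lacunary at $t$* if, for any distinct $a,b\in A$, one of the numbers $d(t,a)$, $d(t,b)$ is less than half of the other. In that case $A\cup\{t\}$ is lacunary at $t$, and $A$ is lacunary at all points near $t$. Let $Y$ be the closed convex hull of the indicators $1_A$ of the finite sets that are lacunary at some point.

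(i) It suffices to show that every uncountable $B$ contains, for each $k$, a set of $2^k$ points which meets every lacunary set in at most $k+1$ points. This is trivial for $k=0$. For the inductive step, take two condensation points of $B$, at distance $\delta>0$. Apply the inductive hypothesis inside the balls of radius $\delta/10$ around them, and take the union of the two sets obtained. Any $t$ is at distance at least $\delta/2$ from one of the two centres. A set lacunary at $t$ has at most one point in the corresponding ball, which gives the required bound.

(ii) For $t,q\in Q$, put $h_{t,n}(q)=q_n$ if $t_n\le\frac12$, and $h_{t,n}(q)=1-q_n$ otherwise. Thus $h_{t,n}(t)\le\frac12$. For $x=(t,u)\in\Omega$, let $L_0(x)$ consist of the pairs $(q,y)$ such that $q\in Q$, $y=1_A$ for some $A$ lacunary at $t$, and

$$y_t=1\ \text{ if }u_t\le\tfrac12,\qquad y_t\le h_{t,n}(q)\ \text{ for every }n\text{ with }u_t\ge\tfrac12+\tfrac1n.\tag{6}$$

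Taking $A=\{t\}$ or $A=\emptyset$ shows that $L_0(x)\ne\emptyset$. Let $L(x)=\overline{\mathrm{co}}\,L_0(x)$. All its points satisfy (6), whereas $(q,y)=(t,u)$ does not. So $L$ has no fixed point.

It remains to show that $L_0$ is LSC. Let $(q,1_A)\in L_0(x)$. Consider a neighbourhood of this point which restricts only $q_1,\dots,q_N$ and the coordinates in a finite set $G\supset A\cup\{t\}$. For $x'=(t',u')$ close to $x$, we have $t'\notin G\setminus\{t\}$ and $A$ is lacunary at $t'$. Moreover, each of the inequalities $u_t\le\frac12$ and $u_t\ge\frac12+\frac1n$, $n\le N$, that fails for $u$ also fails for $u'$.

If $t'\ne t$, keep $q$, and add $t'$ to $A$ exactly when $u'_{t'}\le\frac12$. If $t'=t$, keep $A$, and change $q_n$ for $n>N$ so that $h_{t,n}(q)=1$. In both cases we obtain a point of $L_0(x')$ in the given neighbourhood. $\square$

**Proof of Theorem 4.7.** Part (a) is contained in Corollary 3.5. For (b), assume CH and take $Y$ and $L$ from Lemma 4.8.

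*Step 1: the space and the maps.* Enumerate $Q$ without repetitions as $\{t_\alpha:\alpha<\omega_1\}$. Enumerate as $\{(H^\beta_n)_{n\ge1}:\beta<\omega_1\}$ all the sequences $(H_n)$ of non-empty finite subsets of $Q$ such that $m_{H_n}\le n^{-2}$ on $Y$. For each $\alpha$, fix a surjection $\beta_\alpha:\mathbb N\to\{\beta:\beta\le\alpha\}$ and put

$$p_\alpha(y)=\sup\big\{n\,m_{H_n^{\beta_\alpha(l)}}(y):\ 1\le l\le n\big\}.$$

Let $F$ be the space of those $y\in\mathbb R^Q$ for which all $p_\alpha(y)$ are finite. Give it the topology generated by the coordinates and the seminorms $p_\alpha$.

We have $p_\alpha\le1$ on $Y$. For each $n$, the supremum contains finitely many terms of index $n$, and they are at most $2/n$ on $Y-Y$. Hence $F$ induces the pointwise topology on $Y$, and $Q\times Y$ is compact in $E_1=\mathbb R^{\mathbb N}\times F$.

Write $[s]=\min\{1,\max\{0,s\}\}$, and define $\pi:E_1\to\Omega$ by

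$$\pi(q,y)=\Big(\big([q_n]\big)_n,\ \big([y_{t_\alpha}]\cdot[2-p_\alpha(y)]\big)_{t_\alpha\in Q}\Big).$$

This map is continuous and is the identity on $Q\times Y$. Let $Z$ be the closure of its range, and let $X=\overline{\mathrm{co}}\,Z\subset\Omega$. Put $E=E_1\times(\mathbb R^{\mathbb N}\times\mathbb R^Q)$, identify $X$ with $\{0\}\times X$, and define

$$P(z_1,z_2)=\{\pi(z_1)\},\qquad K(x)=L(x)\times\{0\}.$$

Then $K$ satisfies (A1). If $(x,z)\in\mathrm{Fix}(S)$, then $x=\pi(z_1)=z_1\in L(x)$, which is impossible. So $P$ does not have the existence property.

*Step 2: $X$ is Corson compact.* Consider the open subsets $O_\alpha=\{(q,y)\in Z:y_{t_\alpha}>0\}$ of $Z$. If $\beta\le\alpha$, then for all sufficiently large $n$,

$$m_{H^\beta_n}(y)\le2/n\quad\text{for all }(q,y)\in O_\alpha.\tag{7}$$

Indeed, if $(q,y)=\pi(q',y')\in O_\alpha$, then $p_\alpha(y')<2$ and $y\le|y'|$ coordinatewise. Such points are dense in $O_\alpha$.

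Suppose that $(t,u)\in X$ and that $B=\{\alpha:u_{t_\alpha}>\varepsilon\}$ is uncountable for some $\varepsilon>0$. Let $\mu$ be a Radon probability on $Z$ with barycentre $(t,u)$, and put

$$W_\xi=\bigcup\{O_\alpha:\alpha\in B,\ \alpha\ge\xi\}.$$

The function $\xi\mapsto\mu(W_\xi)$ is non-increasing on $\omega_1$, so it is constant from some $\xi_0$ on. By Lemma 4.8(i), there is $\beta$ such that every $H^\beta_n$ is contained in $\{t_\alpha:\alpha\in B,\ \alpha\ge\xi_0\}$. Since $\mu$ is Radon, some finite union $W$ of sets $O_\alpha$, with $\alpha\in B$ and $\alpha\ge\max\{\beta,\xi_0\}$, satisfies $\mu(W_{\xi_0}\setminus W)<\varepsilon/2$.

On $Z$, the function $m_{H_n^\beta}$ is at most $1$ and vanishes outside $W_{\xi_0}$. By (7), it is at most $2/n$ on $W$ for large $n$. Therefore

$$\varepsilon<m_{H^\beta_n}(u)=\int m_{H_n^\beta}(y)\,d\mu(q,y)\le\frac2n+\frac\varepsilon2$$

for all large $n$, a contradiction. Hence every point of $X$ has countable support. So $X$ is Corson compact, and in particular cube-free. $\square$

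**Remark 4.9.** By Lemma 4.8(i), every point of $Y$ has countable support. Thus, in ZFC, the set $X=Q\times Y$ satisfies the conditions of Theorem 4.3, although $L|_X$ is an LSC self-map with non-empty closed convex values and no fixed point. Taking the identity of this set as $P$ also shows that Theorem 4.3 would be false if $P$ were only required to be defined on a compact convex set containing $K(X)$. $\square$

## 5. Applications

### 5.1. Quasi-variational inequality problems

Let $T:E\rightrightarrows E^*$ have non-empty weak\* compact convex values, and put

$$f_T(z,y)=\max_{z^*\in T(z)}\langle z^*,y-z\rangle.$$

Following [1], a point $\hat x$ is a $P$-solution of the *Stampacchia* problem if there are $\hat z$ and $\hat z^*\in T(\hat z)$ such that $(\hat x,\hat z)\in\mathrm{Fix}(S)$ and $\langle\hat z^*,y-\hat z\rangle\ge0$ for all $y\in K(\hat x)$. For the *Minty* problem, the inequality is replaced by $f_T(y,\hat z)\le0$. The operator $T$ is *properly quasimonotone* if $z\in\mathrm{co}\{y_1,\dots,y_n\}$ implies $\min_if_T(y_i,z)\le0$.

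**Theorem 5.1.** *Assume one of* (H1)–(H3), *and let $K$ satisfy* (A1) *and* (A2).

(a) *If $\{(z,y)\in C\times C:f_T(z,y)\ge0\}$ is closed, then the Stampacchia problem has a $P$-solution.*

(b) *If $T$ is properly quasimonotone and $\{(y,z)\in C\times C:f_T(y,z)\le0\}$ is closed, then the Minty problem has a $P$-solution.*

**Proof.** (a) The function $f_T(z,\cdot)$ is convex and vanishes at $z$, so $(f_T,K)$ is admissible. Corollary 3.5 gives a pair $(\hat x,\hat z)$ satisfying (1) for $f_T$. Sion's minimax theorem [19], applied on $T(\hat z)\times K(\hat x)$, provides $\hat z^*$.

(b) Apply Corollary 3.5 to $f(z,y)=-f_T(y,z)$. Condition (A4) follows from proper quasimonotonicity. $\square$

### 5.2. Generalized Nash equilibrium problems

Let $J$ be a finite set of players. Player $\nu$ has a non-empty compact convex strategy set $X_\nu$ in a locally convex space $E_\nu$, a constraint map $K_\nu:X^{-\nu}\rightrightarrows E_\nu$ and a cost $\theta_\nu:E\to\mathbb R$. Here $E=\prod E_\nu$, $X=\prod X_\nu$ and $X^{-\nu}=\prod_{\nu'\ne\nu}X_{\nu'}$. Put $K(x)=\prod K_\nu(x^{-\nu})$.

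As in [1], $\hat x$ is a *$P$-equilibrium* if there is $\hat z$ such that $(\hat x,\hat z)\in\mathrm{Fix}(S)$ and each $\hat z^\nu$ minimizes $\theta_\nu(\cdot,\hat z^{-\nu})$ on $K_\nu(\hat x^{-\nu})$. A function $\theta$ is *pseudocontinuous* [16] if the sets $\{\theta<\theta(a)\}$ and $\{\theta>\theta(a)\}$ are open for every $a$.

**Theorem 5.2.** *Assume one of* (H1)–(H3), *and that $\mathrm{Fix}(S)$ is closed. Suppose that each $K_\nu$ is LSC with non-empty closed convex values and relatively compact range, and that each $\theta_\nu$ is pseudocontinuous and is quasiconvex in the variable of player $\nu$. Then there is a $P$-equilibrium.*

**Proof.** For a pseudocontinuous $\theta$, the set $\{(a,b):\theta(a)<\theta(b)\}$ is open. Indeed, if $\theta(a)<\theta(c)<\theta(b)$ for some $c$, it contains the neighbourhood $\{\theta<\theta(c)\}\times\{\theta>\theta(c)\}$ of $(a,b)$. If there is no such $c$, it contains $\{\theta<\theta(b)\}\times\{\theta>\theta(a)\}$.

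Hence the functions $f_\nu(z,y)=\theta_\nu(y,z^{-\nu})-\theta_\nu(z)$ satisfy condition (b) of Proposition 3.3. Condition (c) follows from quasiconvexity, and (a) from Corollary 3.5. That proposition yields a $P$-equilibrium. $\square$

**Remark 5.3.** Cube-freeness cannot be omitted from either application. If $X$ is not cube-free, the proof of Theorem 4.3 gives $E$, $P$ and $K$ with $\mathrm{Fix}(S)=\emptyset$, so no quasi-variational inequality with these data has a $P$-solution. For games, take two players with strategy set $X$, zero costs and constraints $K_1(x^2)=K(x^2)$ and $K_2(x^1)=\{0\}$. With the Kakutani map $(z^1,z^2)\mapsto\{(x,x):x\in P(z^1)\}$, this game has no feasible pair, although it satisfies the remaining assumptions of Theorem 5.2. $\square$

## References

[1] D. Aussel, J. Cotrina: *Quasi-equilibrium problems with non-self constraint maps in topological spaces. Necessary and sufficient conditions for the existence of solutions*, J. Convex Analysis 32/1 (2025) 71–89.

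[2] D. Aussel, A. Sultana, V. Vetrivel: *On the existence of projected solutions of quasi-variational inequalities and generalized Nash equilibrium problems*, J. Optim. Theory Appl. 170/3 (2016) 818–837.

[3] M. Bianchi, E. Miglierina, M. Ramazannejad: *On projected solutions for quasi equilibrium problems with non-self constraint map*, arXiv:2303.08608 (2023).

[4] M. Castellani, M. Giuli: *An existence result for quasiequilibrium problems in separable Banach spaces*, J. Math. Analysis Appl. 425 (2015) 85–95.

[5] M. Castellani, M. Giuli, M. Milasi, D. Scopelliti: *Projected solutions of generalized quasivariational problems in Banach spaces*, Nonlinear Analysis, Real World Appl. 76 (2024), art. no. 104021.

[6] J. Cotrina, J. Zúñiga: *Quasi-equilibrium problems with non-self constraint map*, J. Global Optimization 75 (2019) 177–197.

[7] P. Cubiotti: *Existence of solutions for lower semicontinuous quasi-equilibrium problems*, Comput. Math. Appl. 30/12 (1995) 11–22.

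[8] W. J. Davis, T. Figiel, W. B. Johnson, A. Pełczyński: *Factoring weakly compact operators*, J. Funct. Analysis 17 (1974) 311–327.

[9] I. L. Glicksberg: *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proc. Amer. Math. Soc. 3 (1952) 170–174.

[10] J. Hagler: *On the structure of $S$ and $C(S)$ for $S$ dyadic*, Trans. Amer. Math. Soc. 214 (1975) 415–428.

[11] R. Haydon: *On a problem of Pełczyński: Milutin spaces, Dugundji spaces and AE(0-dim)*, Studia Math. 52 (1974) 23–31.

[12] K. Kunen: *Set Theory. An Introduction to Independence Proofs*, North-Holland, Amsterdam (1980).

[13] G. Mägerl: *Metrizability of compact sets and continuous selections*, Proc. Amer. Math. Soc. 72 (1978) 607–612.

[14] E. Michael: *Continuous selections I*, Annals Math. 63 (1956) 361–382.

[15] E. Michael: *A selection theorem*, Proc. Amer. Math. Soc. 17 (1966) 1404–1406.

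[16] J. Morgan, V. Scalzo: *Pseudocontinuous functions and existence of Nash equilibria*, J. Math. Economics 43/2 (2007) 174–183.

[17] H. P. Rosenthal: *A characterization of Banach spaces containing $\ell^1$*, Proc. Nat. Acad. Sci. U.S.A. 71 (1974) 2411–2413.

[18] D. B. Shakhmatov: *Dugundji spaces and topological groups*, Comment. Math. Univ. Carolinae 31/1 (1990) 129–143.

[19] M. Sion: *On general minimax theorems*, Pacific J. Math. 8 (1958) 171–176.

[20] M. Talagrand: *Sur les espaces de Banach contenant $\ell^1(\tau)$*, Israel J. Math. 40 (1981) 324–330.

[21] M. G. Tkachenko: *Souslin property in free topological groups on bicompacta*, Math. Notes 34 (1983) 790–793.

[22] V. V. Uspenskii: *Topological groups and Dugundji compacta*, Math. USSR-Sb. 67/2 (1990) 555–580.

[23] X. Wu: *A new fixed point theorem and its applications*, Proc. Amer. Math. Soc. 125 (1997) 1779–1783.
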